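# A DIRECT PROOF OF THE CENTRAL LIMIT THEOREM FOR THE SHIFT METHOD WITH A STOPPING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\theta$ be the shift on $[0,1]^{\mathbb N}$, let $T$ be a stopping time with a moment of order $p>2$, and let $F\in L^2(\mathcal F_T)$ be centered. Ben Alaya showed that the sums $S_N=\sum_{n<N}F\circ\theta^n$ satisfy the central limit theorem and are almost surely $o(N^{1/2}(\log N)^{3/2+\varepsilon})$. We derive both results from one elementary inequality. A single truncation, made at fixed places in the random sequence, reduces the central limit theorem to the classical one for i.i.d. variables. Neither martingales nor limit theorems for dependent variables are used.

A separate argument shows that the inequality, and hence both results, remain true when $T$ is only integrable. No weaker condition on the law of $T$ guarantees the central limit theorem for every such $F$.

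## 1 INTRODUCTION.

The shift method estimates an expectation by evaluating a functional on the successive tails of one random sequence, so that each random number serves many times (see Bouleau [5]). The evaluations are then dependent, and confidence intervals require a central limit theorem suited to the method.

Equip $[0,1]^{\mathbb N}$ with the product Lebesgue measure $\mathbb P$, and write $U_1,U_2,\dots$ for the coordinates. The shift $\theta$, given by $U_k\circ\theta=U_{k+1}$, preserves $\mathbb P$. Put $\mathcal F_k=\sigma(U_1,\dots,U_k)$, with $\mathcal F_0$ trivial, and let $\|\cdot\|$ be the $L^2$ norm. For a centered $F\in L^2$ we write

$$S_N=\sum_{n=0}^{N-1}F\circ\theta^n,\qquad \sigma^2=Var(F)+2\sum_{k=1}^{\infty}cov(F,F\circ\theta^k).$$

The main theorem of Ben Alaya [1] concerns a stopping time $T$ with a moment of order $p>2$ and a centered $F\in L^2(\mathcal F_T)$. It states that, if $\sigma^2>0$,

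$$\frac{S_N}{\sigma\sqrt N}\xrightarrow{\mathcal L}\mathcal N(0;1). \tag{1}$$

The same paper gives the rate

$$\forall\varepsilon>0\qquad \frac{S_N}{N}=o\big(N^{-\frac12}(\log N)^{\frac32+\varepsilon}\big)\qquad a.s. \tag{2}$$

There are two established ways to reach (1), and each rests on a central limit theorem for dependent variables.

The first is that of [1]. After a covariance estimate, $F$ is replaced by $F1_{\{T\le l\}}$, and two lemmas control the asymptotic variances of this function and of the remainder. The conclusion is drawn from the central limit theorem for $l$-dependent sequences (see Hoeffding and Robbins [10]). The rate (2) is taken from a theorem of Gál and Koksma [8].

The second, the shortest known to us, is the method of Gordin [9], developed for the shift by Bouleau [6]. The same covariance computation shows that $\sum_k\|\mathbb E(F\mid U_{k+1},U_{k+2},\dots)\|$ is finite. Hence $F$ is a reverse martingale difference plus a coboundary, and one applies the central limit theorem for stationary ergodic martingale differences (see Billingsley [4] and Ibragimov [11]). For extensions to mixing sequences see Ben Alaya and Pagès [2], and for related results on finitary factors see Briceño, Kosloff and Paviato [7].

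The purpose of this note is to show that (1) needs neither theorem. We use only Lévy's continuity theorem and the Lindeberg–Lévy theorem: if $Y_0,Y_1,\dots$ are i.i.d., centered and of variance $v<\infty$, then $q^{-1/2}\sum_{j<q}Y_j\xrightarrow{\mathcal L}\mathcal N(0;v)$. Here $\mathcal N(0;0)$ means the unit mass at $0$.

Section 2 describes the idea in terms of the simulation. Section 3 proves (1) and (2) in full under the hypotheses of [1]. Section 4, which is not needed for these proofs, extends both results to the case $\mathbb ET<\infty$ and shows that this condition is sharp.

## 2 ALGORITHMIC ASPECT OF THE PROOF.

Think of $F\circ\theta^n$ as a computation which starts reading at $U_{n+1}$ and stops after $T\circ\theta^n$ numbers. Suppose that the random numbers are printed on pages of $m$ entries, and **discard every computation that needs to turn its page**. The totals obtained on the different pages are then exactly independent and identically distributed. When $m$ is large, few computations are discarded. It remains to check that these few add up like orthogonal variables, up to a constant factor.

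In [1] a computation is discarded when it exceeds a fixed *length*. This preserves stationarity, but the remaining computations still overlap. Cutting at fixed *places* gives up stationarity and gains independence. The loss costs nothing, because the inequality below allows a different functional at each time.

Blocking goes back to Bernstein [3], who separates the blocks by gaps. Adjacent blocks of fixed length, combined with the martingale central limit theorem, appear for instance in Peligrad [14]. Here the stopping time makes adjacent blocks independent.

## 3 ASYMPTOTIC RESULTS.

Let $T$ be an almost surely finite $(\mathcal F_k)$-stopping time. Replacing $T$ by $\max(T,1)$ preserves all our hypotheses, so we assume $T\ge1$. If $G$ is $\mathcal F_T$-measurable, then $G1_{\{T\le k\}}$ is $\mathcal F_k$-measurable and $G1_{\{T>k\}}$ is $\mathcal F_T$-measurable.

**Proposition 1.** *If $T$ has a moment of order $p>2$, there is a finite constant $K$ such that, for all $N$ and all $G_0,\dots,G_{N-1}\in L^2(\mathcal F_T)$,*

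$$Var\Big(\sum_{n<N}G_n\circ\theta^n\Big)\le\sum_{n,n'<N}\big|cov(G_n\circ\theta^n,G_{n'}\circ\theta^{n'})\big|\le K\sum_{n<N}\|G_n\|^2. \tag{3}$$

**Proof :** Let $G,H\in L^2(\mathcal F_T)$ and $k\ge1$. The centered variable $H'=(H-\mathbb EH)\circ\theta^k$ is independent of $\mathcal F_k$, hence of $G1_{\{T\le k\}}$ and of $1_{\{T>k\}}$. Therefore

$$|cov(G,H\circ\theta^k)|=|\mathbb E(G\,1_{\{T>k\}}H')|\le\|G\|\,\|1_{\{T>k\}}H'\|\le\mathbb P(T>k)^{\frac12}\,\frac{\|G\|^2+\|H\|^2}{2}.$$

Summing over the pairs $(n,n')$ gives (3) with $K=1+2\sum_{k\ge1}\mathbb P(T>k)^{1/2}$. This is finite because $\mathbb P(T>k)\le k^{-p}\,\mathbb ET^p$. ∎

**Remark :** The bound on a single covariance is the computation of [1, Proposition 1], carried out for two functions instead of one. The rest of this section uses the moment hypothesis only through (3).

**Proposition 2.** *Assume (3), and let $F\in L^2(\mathcal F_T)$ be centered. Then the series $\sigma^2$ converges absolutely and $\|S_N\|^2/N\to\sigma^2$.*

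**Proof :** With $c_k=cov(F,F\circ\theta^{|k|})$ we have $\|S_N\|^2/N=\sum_{|k|<N}(1-|k|/N)\,c_k$. Taking every $G_n$ equal to $F$ in (3) gives $\sum_{|k|<N}(1-|k|/N)\,|c_k|\le K\|F\|^2$. So $\sum|c_k|<\infty$ by monotone convergence, and the limit follows by dominated convergence. ∎

### 3.1 Convergence In Distribution.

**Theorem 1.** *If $T$ has a moment of order $p>2$ and $F\in L^2(\mathcal F_T)$ is centered, then $S_N/\sqrt N\xrightarrow{\mathcal L}\mathcal N(0;\sigma^2)$. In particular (1) holds when $\sigma^2>0$.*

**Proof :** Fix $m\ge1$, put $q=\lfloor N/m\rfloor$, and set

$$Y=\sum_{i=0}^{m-1}\big(F1_{\{T\le m-i\}}\big)\circ\theta^i,\qquad W_N=\sum_{j=0}^{q-1}(Y-\mathbb EY)\circ\theta^{jm}.$$

Since $Y$ is a square integrable function of $U_1,\dots,U_m$, the terms of $W_N$ are i.i.d. With $s_m^2=Var(Y)/m$, we thus have, as $N\to\infty$,

$$W_N/\sqrt N\xrightarrow{\mathcal L}\mathcal N(0;s_m^2)\qquad\text{and}\qquad\|W_N\|/\sqrt N\to s_m. \tag{4}$$

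The variable $S_N-W_N$ is centered, and up to an additive constant it equals $\sum_{n<N}G_n\circ\theta^n$, where

$$G_{jm+i}=F1_{\{T>m-i\}}\quad(0\le j<q,\ 0\le i<m),\qquad G_n=F\quad(qm\le n<N).$$

Since $\sum_{i<m}1_{\{T>m-i\}}\le\min(T,m)$, inequality (3) gives

$$\frac{\|S_N-W_N\|^2}{N}\le\delta_m^2+\frac{Km\|F\|^2}{N},\qquad\text{where}\quad\delta_m^2=K\,\mathbb E\big(F^2\min(T/m,1)\big). \tag{5}$$

Let $N\to\infty$. By the triangle inequality in $L^2$, Proposition 2, (4) and (5) give $|s_m-\sigma|\le\delta_m$. Since $|e^{ix}-e^{iy}|\le|x-y|$, (4) and (5) also give, for every real $t$,

$$\limsup_{N\to\infty}\Big|\mathbb Ee^{itS_N/\sqrt N}-e^{-s_m^2t^2/2}\Big|\le|t|\,\delta_m.$$

Finally $\delta_m\to0$ as $m\to\infty$, by dominated convergence. Hence $s_m\to\sigma$ and $\mathbb Ee^{itS_N/\sqrt N}\to e^{-\sigma^2t^2/2}$. ∎

### 3.2 Rate Of Convergence.

The rate follows from (3) by the classical dyadic argument of Rademacher [15] and Menshov, which is also the principle behind [8]. We give it in full.

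**Theorem 2.** *If $T$ has a moment of order $p>2$ and $F\in L^2(\mathcal F_T)$ is centered, then (2) holds.*

**Proof :** For $j\ge1$ let

$$Q_j=\sum_I\Big(\sum_{n\in I}F\circ\theta^n\Big)^2,$$

where $I$ runs over the intervals $[a2^i,(a+1)2^i)\subset[0,2^j)$ with $a$ and $i$ integers and $0\le i<j$. By (3), $\mathbb EQ_j\le K\|F\|^2j2^j$. So $\sum_jQ_j/(2^jj^{2+2\varepsilon})$ has finite expectation, and $Q_j=o(2^jj^{2+2\varepsilon})$ almost surely.

If $2^{j-1}\le N<2^j$, the binary expansion of $N$ splits $[0,N)$ into at most $j$ of these intervals. By the Cauchy–Schwarz inequality, $S_N^2\le jQ_j=o\big(N(\log N)^{3+2\varepsilon}\big)$. ∎

## 4 INTEGRABLE STOPPING TIMES.

To weaken the hypothesis on $T$, it is enough to prove (3) under the weaker hypothesis. In this section only, we use the orthogonality of martingale increments.

### 4.1 Sufficiency Of The First Moment.

**Proposition 3.** *If $\mathbb ET<\infty$, then (3) holds with $K=4\,\mathbb ET$.*

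**Proof :** For $G\in L^2(\mathcal F_T)$ and $i\ge1$, put $\Delta_iG=\mathbb E(G\mid\mathcal F_i)-\mathbb E(G\mid\mathcal F_{i-1})$. This variable vanishes on $\{T<i\}$, where both conditional expectations equal $G$.

The $j$-th martingale increment $d_{n,j}$ of $G_n\circ\theta^n$ is $(\Delta_{j-n}G_n)\circ\theta^n$ if $j>n$, and $0$ otherwise. By orthogonality, the double sum in (3) is at most $\sum_j\mathbb E\big(\sum_n|d_{n,j}|\big)^2$, while $\sum_j\|d_{n,j}\|^2\le\|G_n\|^2$. It therefore suffices to show that, for each fixed $j$,

$$\mathbb E\Big(\sum_n|d_{n,j}|\Big)^2\le4\,\mathbb ET\sum_n\|d_{n,j}\|^2. \tag{6}$$

For $1\le i\le j$ put $g_i=|d_{j-i,j}|$, with $g_i=0$ if $j-i\ge N$. Put also

$$A_i=\{T\circ\theta^{j-i}\ge i\},\qquad V_0=0,\qquad V_i=g_1+\dots+g_i.$$

Then $g_i$ vanishes outside $A_i$, and the left side of (6) is $\mathbb EV_j^2$.

Let $1\le h\le i\le j$. The nonnegative variable $V_h^2-V_{h-1}^2$ is a function of $U_{j-h+1},\dots,U_j$. The event $A_i$ is contained in $\{T\circ\theta^{j-i}>i-h\}$, which belongs to $\mathcal F_{j-h}$ and has probability $\mathbb P(T>i-h)$. By independence,

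$$\sum_{i=1}^j\mathbb E(1_{A_i}V_i^2)=\sum_{1\le h\le i\le j}\mathbb E\big(1_{A_i}(V_h^2-V_{h-1}^2)\big)\le\sum_{h=1}^j\mathbb E(V_h^2-V_{h-1}^2)\sum_{k\ge0}\mathbb P(T>k)=\mathbb EV_j^2\;\mathbb ET.$$

On the other hand, $V_j^2=\sum_i(V_i^2-V_{i-1}^2)\le2\sum_ig_i1_{A_i}V_i$. The Cauchy–Schwarz inequality now gives

$$\mathbb EV_j^2\le2\Big(\sum_i\|g_i\|^2\Big)^{\frac12}\big(\mathbb EV_j^2\;\mathbb ET\big)^{\frac12}.$$

Since $\mathbb EV_j^2$ is finite, (6) follows. ∎

**Corollary 1.** *If $\mathbb ET<\infty$ and $F\in L^2(\mathcal F_T)$ is centered, then the series $\sigma^2$ converges absolutely and $\sigma^2\le4\,\mathbb ET\,Var(F)$. Moreover $S_N/\sqrt N\xrightarrow{\mathcal L}\mathcal N(0;\sigma^2)$, and (2) holds.*

**Proof :** Use Proposition 3 in place of Proposition 1 in Section 3. ∎

**Remarks:**

1/ Inequality (6) is an instance, in dual form, of the martingale Carleson embedding theorem (see Lai [12]), and the constant $4$ is the usual one. What is specific here is that the Carleson constant is at most $\mathbb ET$. Expansions of $F$ in martingale increments are also used for the shift in [6].

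2/ When $T$ has a moment of order $p>1$, the central limit theorem can also be deduced from the criterion of Maxwell and Woodroofe [13]. We have not found the case of a merely integrable $T$, with $F$ only in $L^2$, in the literature.

### 4.2 Necessity Of The First Moment.

**Proposition 4.** *Let $\nu$ be a law on $\{1,2,\dots\}$ with infinite mean. There exist a stopping time $T$ with law $\nu$ and a centered $F\in L^2(\mathcal F_T)$ such that $|S_N|/\sqrt N\to\infty$ in probability.*

**Proof :** Using the odd and the even binary digits of $U_j$, construct independent variables $\tau_j=\tau(U_j)$ with law $\nu$ and $\xi_j=\xi(U_j)$ with law $\mathcal N(0;1)$. Then $T=\tau_1$ is a stopping time.

Put $p_k=\mathbb P(T\ge k)$ and $a_k=1/(p_1+\dots+p_k)$. Since $\sum p_k=\infty$, the Abel–Dini theorem on series gives $\sum a_k^2p_k<\infty$ and $\sum a_kp_k=\infty$. The variable

$$F=\sum_{k=1}^Ta_k\xi_k$$

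is $\mathcal F_T$-measurable and centered, with $\|F\|^2=\sum a_k^2p_k<\infty$.

We have $S_N=\sum_jb_j\xi_j$, where $b_j=\sum_{n<\min(N,j)}a_{j-n}1_{\{\tau_{n+1}\ge j-n\}}\ge0$. Given all the $\tau_j$, the sum $S_N$ is therefore centered normal with variance $v_N=\sum_jb_j^2$. For every $L$,

$$v_N\ge\frac1{N+L}\Big(\sum_{j\le N+L}b_j\Big)^2\ge\frac1{N+L}\Big(\sum_{n<N}\sum_{k\le L}a_k1_{\{\tau_{n+1}\ge k\}}\Big)^2.$$

By the strong law of large numbers, $\liminf v_N/N\ge\big(\sum_{k\le L}a_kp_k\big)^2$ almost surely. Letting $L\to\infty$ shows that $v_N/N\to\infty$ almost surely. Hence $\mathbb P(|S_N|\le M\sqrt N)\to0$ for every $M$. ∎

## 5 CONCLUSION.

The three proofs of (1) start from the same covariance computation. They differ in what is needed afterwards.

TABLE 1.

| Proof | Reduction | Central limit theorem invoked |
|---|---|---|
| Ben Alaya [1] | truncation at a fixed length, two variance lemmas | for $l$-dependent sequences |
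| Gordin's method [6, 9] | martingale–coboundary decomposition | for stationary ergodic martingale differences |
| Section 3 | truncation at fixed places | for i.i.d. variables |

In Section 3 the one inequality (3) gives the asymptotic variance, the central limit theorem and the rate (2). It does not give the exact law of the iterated logarithm, which Gordin's method provides when $p>2$ (see [6]). It does hold for every integrable stopping time, so that for square integrable functionals the shift method obeys the central limit theorem whenever one evaluation consumes a finite mean number of random numbers.
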